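# A Short Proof of the Limit Theorems for Eigenvector-Assisted Inference in Signal-Plus-Noise Matrix Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we give a short, self-contained proof of the main results of Xie and Wu (2022): the linear expansion and asymptotic normality of the eigenvector-assisted $Z$-estimator, and the Bernstein–von Mises theorem for the generalized posterior. One bilinear Chernoff bound controls both the powers of the noise matrix and the dependence between a row of the data and the spectral embedding. One Taylor expansion then locates the estimator. The proof imports no eigenvector perturbation theorem and needs neither moment combinatorics nor a uniform law of large numbers. It also removes one assumption, allows weaker signals, and gives a smaller remainder.

*Keywords:* Bernstein–von Mises theorem, estimating equation, generalized posterior, leave-one-out, spectral embedding

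## 1 Introduction

### 1.1 Background

Networks and other large data matrices are often modeled as a low-rank signal observed with independent noise. The leading eigenvectors estimate the factors of the signal, but they ignore differences among the noise variances. Xie and Wu (2022) use this information by substituting the spectral embedding into a weighted estimating equation for each row. They prove that the solution is asymptotically normal (their Theorem 4.1) and that the associated generalized posterior is asymptotically Gaussian (their Theorem 4.2). The difficulty is that the equation contains $n$ estimated nuisance vectors, all computed from the same data.

### 1.2 Overview

The original proof starts from two eigenvector theorems of Cape et al. (2019). It continues with seven preliminary results, a law of large numbers, a uniform law based on chaining, and a score approximation. Separate proofs of consistency and normality follow. We replace this development with three short lemmas.

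(a) A bound on $v^{\mathsf T}Ew$, where $E$ is the noise matrix, controls all powers of $E$ through a one-line recursion. The embedding is then a geometrically convergent series.

(b) The same bound holds when $v$ depends on one row of $E$. This handles the effect of all the nuisance vectors at once and replaces the moment method.

(c) A local expansion of the equation produces a root near the truth. No consistency step is needed.

(d) The assumptions on the criterion give a single integrable envelope for the posterior, so its limit follows by dominated convergence.

We also obtain the posterior limit directly for the three criteria of Xie and Wu, using one further lemma where they use nine. The main theorems do not depend on this supplement.

### 1.3 Related work

Series expansions for entrywise eigenvector analysis appear in Eldridge et al. (2018) and Cape et al. (2019), and Lemma A.2 uses the series of the latter paper. In that approach, bounds on powers of the noise are assumed or proved by counting paths, following Erdős et al. (2013). Leave-one-out analysis (Zhong and Boumal, 2018; Abbe et al., 2020) is the usual alternative. We apply it to the powers themselves. The closest argument we know is the delocalization estimate of Han (2024, Section 8) for first-order iterations.

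Related limit theorems for Bernoulli graphs with likelihood-based weights are proved by Xie (2021), Wu and Xie (2022, 2025), and Lee and Xie (2026). That line of work reaches sparser graphs than we do. It rests on entrywise eigenvector theory and term-by-term remainder bounds; see Appendix G of Xie (2021) and Appendix E of Lee and Xie (2026).

Our other devices are classical. Aitchison and Silvey (1958) locate roots of likelihood equations with Brouwer's theorem. Chernozhukov and Hong (2003) and Miller (2021) derive generalized posterior limits from a quadratic approximation and a tail bound. Appendix C uses empirical likelihood duality (Owen, 1990) and the convexity argument of Hjort and Pollard (1993).

### 1.4 Organization

Sections 2 and 3 recall the model and the procedures. Section 4 states the results, and Section 5 discusses their scope. Appendices A and B contain the whole proof of the theorems, and Appendix C treats the three criteria.

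**Notations:** The norm $\|\cdot\|$ is Euclidean or spectral, $\|\cdot\|_\infty$ is the largest absolute coordinate, and $\|\cdot\|_{2\to\infty}$ is the largest row norm. We write $Z_n\lesssim a_n$, or $Z_n=O(a_n)$, with high probability (w.h.p.) if for each $c>0$ there is a $K_c$ with $\mathbb P(\|Z_n\|\le K_ca_n)\ge1-n^{-c}$ for large $n$. An event holds w.h.p. if its probability is eventually at least $1-n^{-c}$ for each $c$, and w.p.a.1 if its probability tends to one. A symmetric matrix is *of order* $a_n$ if its eigenvalues lie between positive constant multiples of $a_n$. Throughout, $d$ is fixed, $n$ is large, and
$$\rho=\rho_n,\qquad N=n\rho,\qquad \eta=\sqrt{(\log n)/N}.$$

## 2 Signal-Plus-Noise Matrix Models

We observe
$$A=P+E,\qquad P=\rho XX^{\mathsf T},\qquad X=[x_1,\dots,x_n]^{\mathsf T}\in\mathbb R^{n\times d}.$$
Here $X$ is the deterministic true factor, and $E$ is symmetric with independent mean-zero entries on and above the diagonal.

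Let the diagonal matrix $S_A$ hold the $d$ eigenvalues of $A$ of largest modulus, with orthonormal eigenvectors $U_A$. The spectral embedding is $\widetilde X=U_AS_A^{1/2}$, with rows $\widetilde x_j^{\mathsf T}$. Take singular value decompositions $\rho^{1/2}X=U_PS_P^{1/2}W_X$ and $U_P^{\mathsf T}U_A=W_1DW_2^{\mathsf T}$. The orthogonal alignment matrix is $W=W_2W_1^{\mathsf T}W_X$.

## 3 Eigenvector-Assisted Estimation Framework

### 3.1 Eigenvector-assisted estimating equation

Fix a row $i$. The target is $\theta_0=\rho^{1/2}x_i$, and the parameter space is $\Theta=\{\theta\in\mathbb R^d:\|\theta\|\le r\}$. For a weight function $h_n$, define
$$g_j(\theta)=(A_{ij}-\rho^{1/2}\theta^{\mathsf T}x_j)\,h_n(P_{ij},\rho^{1/2}\theta^{\mathsf T}x_j)\,x_j,$$
$$\widetilde g_j(\theta)=(A_{ij}-\theta^{\mathsf T}\widetilde x_j)\,h_n(\widetilde x_i^{\mathsf T}\widetilde x_j,\theta^{\mathsf T}\widetilde x_j)\,\rho^{-1/2}\widetilde x_j.$$
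The $Z$-estimator $\widehat\theta$ solves
$$\sum_{j=1}^n\widetilde g_j(\theta)=0.\tag{3.1}$$

### 3.2 Generalized Bayesian estimation

Given a prior density $\pi$ and a criterion $\ell$, the generalized posterior has density proportional to $e^{\ell(\theta)}\pi(\theta)$ on $\Theta$. Xie and Wu consider three examples.

**M-criterion.** $\ell(\theta)=\rho^{-1}\sum_j\int_0^{\theta^{\mathsf T}\widetilde x_j}(A_{ij}-s)\,h_n(\widetilde x_i^{\mathsf T}\widetilde x_j,s)\,ds$.

**Generalized method of moments (GMM) criterion.**
$$\ell(\theta)=-\tfrac12\Big\{\sum_j\widetilde g_j(\theta)\Big\}^{\mathsf T}\Big\{\sum_j\widetilde g_j(\widetilde x_i)\widetilde g_j(\widetilde x_i)^{\mathsf T}\Big\}^{-1}\Big\{\sum_j\widetilde g_j(\theta)\Big\}.$$

**Exponentially tilted empirical likelihood (ETEL) criterion** (Schennach, 2005). Here $\ell(\theta)=\sum_j\log p_j$, where $(p_j)$ is the probability vector of largest entropy satisfying $\sum_jp_j\widetilde g_j(\theta)=0$. If there is no such vector, $\ell(\theta)=-\infty$.

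## 4 Main Results

### 4.1 Large sample properties of the $Z$-estimator

**Assumption 1** (Sampling model).

(i) $\rho\in(0,1]$ and $(\log n)^2/N\to0$.

(ii) $S_P$ is of order $N$, and $\|U_P\|_{2\to\infty}\lesssim n^{-1/2}$.

(iii) $\|E\|\lesssim N^{1/2}$ w.h.p.

(iv) For constants $\sigma,\sigma_0>0$, all entries satisfy $\mathbb E|E_{jl}|\le\sigma\rho$ and $\operatorname{var}(E_{jl})\ge\sigma_0^2\rho$. Moreover, either (a) the $A_{jl}$ are uniformly bounded with variances at most $\sigma^2\rho$, or (b) their sub-Gaussian norms are at most $\sigma\rho^{1/2}$.

**Assumption 2** (Regularity). (i) $r-\|\theta_0\|$ is bounded below by a positive constant. (ii) W.h.p., (3.1) has exactly one solution $\widehat\theta$ in the interior of $\Theta$.

**Assumption 3** (Weight function). There are constants $c_1,c_2,\delta,r'>0$ such that, uniformly on the sets $\{(s_1,s_2):|s_1-P_{ij}|<\delta\rho,\ |s_2|\le r'\}$, the function $h_n$ is twice continuously differentiable, $c_1\le h_n\le c_2$, and
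$$|\partial_1h_n|+|\partial_1\partial_2h_n|\lesssim\rho^{-1},\qquad|\partial_1^2h_n|\lesssim\rho^{-2},\qquad|\partial_2h_n|+|\partial_2^2h_n|\lesssim\rho.$$
For all $j$ and $\theta\in\Theta$, the interval $[-r',r']$ contains $\rho^{1/2}\theta^{\mathsf T}x_j$ and, w.h.p., $\theta^{\mathsf T}\widetilde x_j$.

**Remark 1.** Xie and Wu require $(\log n)^{4\xi}/N\to0$ for some $\xi>1$. They also assume entrywise bounds on $E^mU_P$ (their Assumption 1(iv)), which we drop. We have made two of their conventions explicit. The last sentence of Assumption 3 is used in their Result A.4 and Lemma A.3. The uniform margin in Assumption 2(i) is used in their Section B.2, and Remark 2 below shows that the theorems hold without it.

Put $h_j=h_n(P_{ij},P_{ij})$ and
$$H=\frac1n\sum_jh_jx_jx_j^{\mathsf T},\qquad G=-\rho^{1/2}H,\qquad\Omega=\frac1n\sum_j\operatorname{var}(E_{ij})h_j^2x_jx_j^{\mathsf T}.$$
Thus $G$ is the average expected Jacobian of the $g_j$ at $\theta_0$, and $\Omega$ is their average covariance there.

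**Theorem 4.1.** *Under Assumptions 1–3,*
$$\sqrt n\,(W^{\mathsf T}\widehat\theta-\theta_0)=-\frac1{\sqrt n}\sum_jG^{-1}g_j(\theta_0)+O\Big(\frac{\log n}{\sqrt{n\rho}}\Big)\quad\text{w.h.p.},\tag{4.1}$$
*and $\Omega^{-1/2}G\sqrt n\,(W^{\mathsf T}\widehat\theta-\theta_0)\to\mathrm N_d(0,I)$ in distribution.*

The original remainder has $(\log n)^{2\xi}$ in place of $\log n$.

### 4.2 Convergence of the generalized posterior

**Assumption 4** (Prior). The density $\pi$ is continuous and positive on $\Theta$.

**Assumption 5** (Criterion). W.p.a.1, $\ell$ is uniquely maximized at $\widehat\theta$. Write $J(\theta)=-n^{-1}W^{\mathsf T}\nabla^2\ell(W\theta)W$. There are a matrix $\Sigma=\Sigma_n$ of order $1$ and sequences $\epsilon_n\le\delta_n\to0$ with $n\epsilon_n^2\to\infty$ such that, for every $\alpha>0$,
$$\sup_{\|\theta-\theta_0\|<\epsilon_n}\|J(\theta)-\Sigma\|=o_{\mathbb P}(1),\tag{4.2}$$
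$$\inf_{\|\theta-\theta_0\|<3\delta_n}\lambda_{\min}\{J(\theta)\}\gtrsim1\quad\text{w.p.a.1},\tag{4.3}$$
$$\inf_{\theta\in\Theta:\ \|W^{\mathsf T}\theta-\theta_0\|\ge\delta_n}\{\ell(\widehat\theta)-\ell(\theta)\}\ge(1+\alpha)d\log n\quad\text{w.p.a.1}.\tag{4.4}$$

Xie and Wu ask for the faster rate $o\{1/(n\epsilon_n^2)\}$ in (4.2).

**Theorem 4.2** (Bernstein–von Mises theorem). *Let $\pi^*(t\mid A)$ be the generalized posterior density of $t=\sqrt n\,W^{\mathsf T}(\theta-\widehat\theta)$. Under Assumptions 1–5, for every $\alpha\ge0$,*
$$\int_{\mathbb R^d}(1+\|t\|^\alpha)\left|\pi^*(t\mid A)-\frac{e^{-t^{\mathsf T}\Sigma t/2}}{\sqrt{\det(2\pi\Sigma^{-1})}}\right|dt=o_{\mathbb P}(1).\tag{4.5}$$

For the three examples, we prove this conclusion directly instead of verifying Assumption 5.

**Proposition 4.1.** *Under Assumptions 1–4, (4.5) holds with $\Sigma=H$ for the M-criterion, and with $\Sigma=G^{\mathsf T}\Omega^{-1}G$ for the GMM and ETEL criteria.*

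Xie and Wu treat ETEL only in case (b) of Assumption 1(iv). Proposition 4.1 also covers case (a), which includes sparse graphs.

### 4.3 Generalized Bayesian inference

Let $\theta^*$ and $\widehat V_B$ be the posterior mean and covariance of $\theta$. The next statement contains Theorems 4.3 and 4.4 of Xie and Wu.

**Theorem 4.3.** *Under the conditions of Theorem 4.2 or Proposition 4.1, $\Omega^{-1/2}G\sqrt n\,(W^{\mathsf T}\theta^*-\theta_0)\to\mathrm N_d(0,I)$ in distribution. If also $\Sigma^{-1}G^{\mathsf T}\Omega^{-1}G\to I$, then for $\alpha\in(0,1)$ the ellipse*
$$\{\theta:(\theta-\widehat\theta)^{\mathsf T}\widehat V_B^{-1}(\theta-\widehat\theta)\le\chi^2_{d,1-\alpha}\}$$
*contains $W\theta_0$ with probability tending to $1-\alpha$.*

## 5 Discussion

The argument separates the roles of the assumptions. The expansion (4.1) needs only $\eta\to0$, and Assumption 1(i) serves to make its remainder vanish. Cases (a) and (b) of Assumption 1(iv) enter only through the moment bound (A.1), so any noise satisfying that bound can take their place. We have not pursued normality under $N/\log n\to\infty$ alone, which is known for particular weights in graph models.

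---

# Supplementary Material

Besides calculus and elementary inequalities, the proofs use three textbook results: Weyl's eigenvalue inequality, Brouwer's fixed point theorem for a closed ball, and Lyapunov's central limit theorem.

## A Technical preparations

By Assumption 1(ii), $X^{\mathsf T}X/n$ is of order $1$ and $\|X\|_{2\to\infty}\lesssim1$. Both cases of Assumption 1(iv) give
$$\mathbb E\big(E_{jl}^2e^{|E_{jl}|}\big)\le C\rho.\tag{A.1}$$
Indeed, in case (a) the exponential is bounded, and in case (b) the variables $E_{jl}/\rho^{1/2}$ are uniformly sub-Gaussian. In particular, $H$ and $\Omega/\rho$ are of order $1$.

### A.1 The noise matrix

**Lemma A.1.** *Let $w\in\mathbb R^n$ be deterministic, and let $v\in\mathbb R^n$ be a function of the $i$th row of $E$, possibly constant. For each $c>0$ there is a $K$, independent of $v$ and $w$, such that with probability at least $1-n^{-c}$:*

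(a) $|v^{\mathsf T}Ew|\le KN\eta\,\|v\|\,\|w\|_\infty$;

(b) $\|E^kw\|_\infty\le(KN\eta)^k\|w\|_\infty$ *for all* $k\ge0$;

(c) $\sum_j|E_{ij}|\le KN$.

*Proof.* Since $e^x\le1+x+x^2e^{|x|}$, (A.1) gives $\mathbb Ee^{|E_{jl}|}\le e^{(\sigma+C)\rho}$, and $\mathbb Ee^{sE_{jl}}\le e^{Cs^2\rho}$ for $|s|\le1$. By the first bound and Markov's inequality, (c) fails with probability at most $e^{(\sigma+C-K)N}$.

Suppose first that $v$ is deterministic and $\|v\|=\|w\|_\infty=1$. Then $v^{\mathsf T}Ew=\sum_{j\le l}c_{jl}E_{jl}$ with $|c_{jl}|\le2$ and $\sum c_{jl}^2\le2n$. As $\eta\le1/2$, we get $\mathbb Ee^{\pm\eta v^{\mathsf T}Ew}\le e^{2CN\eta^2}=n^{2C}$. Hence, with $\tau=K_0N\eta$,
$$\mathbb P\big(|v^{\mathsf T}Ew|>\tau\|v\|\|w\|_\infty\big)\le2n^{2C-K_0}\quad\text{for all deterministic }v,w.\tag{A.2}$$

Let $F_j$ be $E$ with row and column $j$ set to zero. It also satisfies (A.2), and it is independent of row $j$ of $E$. Apply (A.2) conditionally on row $i$, and conditionally on each $F_j$. For large $K_0$, a union bound and Assumption 1(iii) show that, with probability at least $1-n^{-c-1}$,
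$$\|E\|\le\tau,\qquad|v^{\mathsf T}F_iw|\le\tau\|v\|\|w\|_\infty,\qquad|(EF_j^kw)_j|\le\tau\|F_j^kw\|_\infty$$
for all $j$ and $0\le k\le n$. For any vector $y$, coordinate $j$ of $(E-F_j)y$ is $(Ey)_j$, and coordinate $l\ne j$ is $E_{lj}y_j$. Therefore
$$\|(E-F_j)F_j^kw\|\le2\tau\|F_j^kw\|_\infty\qquad(0\le k\le n).\tag{A.3}$$
Writing $E=F_i+(E-F_i)$ and taking $k=0$ proves (a).

For (b), put $D_k=\max_j\|(E^k-F_j^k)w\|$. For $k\ge1$, coordinate $j$ of $F_j^kw$ vanishes. Hence $\|E^kw\|_\infty\le D_k$, and then $\|F_j^kw\|_\infty\le2D_k$. The identity
$$E^{k+1}-F_j^{k+1}=E(E^k-F_j^k)+(E-F_j)F_j^k$$
and (A.3) now give
$$D_1\le2\tau\|w\|_\infty,\qquad D_{k+1}\le5\tau D_k\quad(1\le k\le n).$$
So $\|E^kw\|_\infty\le(5\tau)^k\|w\|_\infty$ for $k\le n$. For $k>n$, the same bound follows from $\|E^kw\|\le\tau^k\sqrt n\,\|w\|_\infty$. Take $K=5K_0$. ∎

### A.2 The spectral embedding

Put $S=\rho X^{\mathsf T}X$ and $Y=\rho^{-1/2}\widetilde XW=[y_1,\dots,y_n]^{\mathsf T}$.

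**Lemma A.2.** *W.h.p., $\|Y-X-EXS^{-1}\|_{2\to\infty}\lesssim\eta^2$ and $\|Y-X\|_{2\to\infty}\lesssim\eta$.*

*Proof.* Let $U=U_PW_X$, $V=U_AW$, $T=W^{\mathsf T}S_AW$ and $Q=U^{\mathsf T}V$. Then $\rho^{1/2}X=US^{1/2}$ and $\rho^{1/2}Y=VT^{1/2}$. By the choice of $W$, the matrix $Q=W_X^{\mathsf T}W_1DW_1^{\mathsf T}W_X$ is symmetric, with $0\preceq Q\preceq I$. By Weyl's inequality, $T$ is of order $N$, as is $S$. The eigenvector equation $AV=VT$ reads
$$VT=USQ+EV.\tag{A.4}$$

Multiplying (A.4) by $I-UU^{\mathsf T}$ gives $\|V-UQ\|\le\|E\|\|T^{-1}\|\lesssim N^{-1/2}$. Hence
$$\|I-Q\|\le\|I-Q^2\|=\|V-UQ\|^2\lesssim N^{-1}.$$
Multiplying (A.4) by $U^{\mathsf T}$, and applying Lemma A.1(a) to the columns of $U$, gives
$$QT-SQ=U^{\mathsf T}EUQ+U^{\mathsf T}E(V-UQ)=O(\sqrt{\log n}).$$
Thus $Q-I$ and $(T-S)/N$ are both $O(\eta^2)$.

Since $\|E\|\|T^{-1}\|<1$, iterating (A.4) yields $V=\sum_{k\ge0}E^kUSQT^{-k-1}$. Equivalently,
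$$Y=\sum_{k\ge0}E^kXM_k,\qquad M_k=S^{1/2}QT^{-k-1/2}.$$
By Lemma A.1(b), the $k$th term has $2\to\infty$ norm at most $C(C\eta)^k$. So the terms with $k\ge1$ sum to $O(\eta)$, and those with $k\ge2$ sum to $O(\eta^2)$.

The maps $M\mapsto M^{-1/2}$ and $M\mapsto M^{-3/2}$ are smooth, hence Lipschitz, on compact convex sets of positive definite matrices. Comparing their values at $T/N$ and $S/N$ gives $M_0=I+O(\eta^2)$ and $M_1=S^{-1}+O(\eta^2/N)$. Substitute these into the first two terms. ∎

### A.3 The estimating function

Rescale by $\theta=\rho^{1/2}Wz$, with $z\in\mathcal Z=\rho^{-1/2}\Theta$. Define
$$\phi_j(z,u,v)=N^{-1}\{E_{ij}+\rho(x_i^{\mathsf T}x_j-z^{\mathsf T}v)\}\,h_n(\rho u^{\mathsf T}v,\rho z^{\mathsf T}v)\,v,$$
$$\Psi(z)=\sum_j\phi_j(z,y_i,y_j)=\frac1N\sum_jW^{\mathsf T}\widetilde g_j(\theta),\qquad\zeta=\frac1N\sum_jE_{ij}h_jx_j=\frac1N\sum_jg_j(\theta_0).$$

**Lemma A.3.** *W.h.p., $\zeta=O(\eta)$ and, uniformly over $\|b\|\le1$ with $x_i+b\in\mathcal Z$,*
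$$\Psi(x_i+b)=\zeta-Hb+O(\eta^2+\|b\|^2).$$

*Proof.* Let $a_j=(|E_{ij}|+\rho)/N$. Lemma A.1(c) and the bound $\sum_jE_{ij}^2\le\|E\|^2$ give
$$\sum_ja_j\lesssim1,\qquad\sum_ja_j^2\lesssim N^{-1}.\tag{A.5}$$

Consider the segment from $(x_i,x_i,x_j)$ to $(x_i+b,y_i,y_j)$. By Lemma A.2, its points are bounded and the first argument of $h_n$ stays within $O(\rho\eta)$ of $P_{ij}$. The second argument stays in $[-r',r']$ by convexity. Assumption 3 and the chain rule then show that the first and second derivatives of $\phi_j$ on the segment are $O(a_j)$. Taylor's theorem gives
$$\Psi(x_i+b)=\zeta+\Big(\sum_j\partial_z\phi_j\Big)b+\Big(\sum_j\partial_u\phi_j\Big)(y_i-x_i)+\sum_j(\partial_v\phi_j)(y_j-x_j)+O(\eta^2+\|b\|^2),$$
where the Jacobians are evaluated at $(x_i,x_i,x_j)$.

Each entry of $\zeta$, of $\sum_j\partial_z\phi_j+H$ and of $\sum_j\partial_u\phi_j$ has the form $N^{-1}\sum_jE_{ij}w_j$, with deterministic bounded $w_j$. By Lemma A.1(a), all three are $O(\eta)$. So the second and third terms sum to $-Hb+O(\eta\|b\|+\eta^2)$.

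In the fourth term, Lemma A.2 and (A.5) let us replace $y_j-x_j$ by row $j$ of $EXS^{-1}$, at a cost of $O(\eta^2)$. Coordinate $k$ of the result is
$$\sum_{l=1}^dv_{kl}^{\mathsf T}Ew_l,\qquad v_{kl}=\big([\partial_v\phi_j]_{kl}\big)_{j=1}^n,$$
where $w_l$ is column $l$ of $XS^{-1}$. The vector $v_{kl}$ depends only on row $i$ of $E$. Moreover, $\|v_{kl}\|\lesssim N^{-1/2}$ by (A.5), and $\|w_l\|_\infty\lesssim N^{-1}$. Lemma A.1(a) therefore bounds this coordinate by $O(\eta N^{-1/2})=O(\eta^2)$. ∎

## B Proofs of the Main Results

### B.1 Proof of Theorem 4.1

Work on the events of Lemma A.3 and Assumption 2(ii). Let $\mathcal B$ be the closed ball with center $H^{-1}\zeta$ and radius $\eta$. Its points are $O(\eta)$, so $x_i+\mathcal B$ lies in the interior of $\mathcal Z$. The continuous map
$$b\mapsto b+H^{-1}\Psi(x_i+b)=H^{-1}\zeta+O(\eta^2)$$
sends $\mathcal B$ into itself. By Brouwer's theorem it has a fixed point $\widehat b=H^{-1}\zeta+O(\eta^2)$, and $\Psi(x_i+\widehat b)=0$. Uniqueness of the root gives $\widehat\theta=\rho^{1/2}W(x_i+\widehat b)$. Hence
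$$\sqrt n\,(W^{\mathsf T}\widehat\theta-\theta_0)=\sqrt N\,\widehat b=\sqrt N\,H^{-1}\zeta+O(\sqrt N\eta^2),$$
which is (4.1).

The vectors $(n\Omega)^{-1/2}g_j(\theta_0)$ are independent and centered, and their covariances sum to $I$. By (A.1), their third absolute moments sum to $O(n\rho N^{-3/2})=o(1)$. Since $\|\Omega^{-1/2}G\|\lesssim1$ and the remainder in (4.1) vanishes, Lyapunov's theorem gives the normal limit. ∎

### B.2 Proof of Theorem 4.2

Put $\theta_t=\widehat\theta+Wt/\sqrt n$, $\mathcal T=\{t:\theta_t\in\Theta\}$ and $q(t)=\ell(\widehat\theta)-\ell(\theta_t)$. By Theorem 4.1, $W^{\mathsf T}\widehat\theta-\theta_0=O_{\mathbb P}(n^{-1/2})$, so $\mathcal T$ contains any fixed ball w.p.a.1. We first establish two properties.

**(L)** For each $R$, $\ \sup_{\|t\|\le R}|q(t)-t^{\mathsf T}\Sigma t/2|=o_{\mathbb P}(1)$.

**(D)** For each $\beta>0$ there is a $C_\beta$ such that, w.p.a.1, $e^{-q(t)}\le C_\beta(1+\|t\|)^{-\beta}$ for all $t\in\mathcal T$.

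We have $q(0)=0$, $\nabla q(0)=0$ and $\nabla^2q(t)=J(W^{\mathsf T}\theta_t)$. Since $\sqrt n\,\epsilon_n\to\infty$, Taylor's theorem and (4.2) give (L). If $\|W^{\mathsf T}\theta_t-\theta_0\|\le\delta_n$, Taylor's theorem and (4.3) give $q(t)\ge c\|t\|^2$. Otherwise, (4.4) gives $q(t)\ge\beta\log n\ge\beta\log(1+\|t\|)$, because $\|t\|\le2r\sqrt n$. This proves (D).

It remains to deduce (4.5) from (L) and (D). Let
$$f(t)=e^{-q(t)}\frac{\pi(\theta_t)}{\pi(\widehat\theta)}\mathbf 1_{\mathcal T}(t),\qquad f_0(t)=e^{-t^{\mathsf T}\Sigma t/2},\qquad I_n=\int(1+\|t\|^\alpha)|f-f_0|\,dt.$$
By (L) and the uniform continuity of $\log\pi$, the ball $\|t\|\le R$ contributes $o_{\mathbb P}(1)$ to $I_n$. By (D) with $\beta=\alpha+d+1$, its complement contributes at most $C/R$ w.p.a.1. As $R$ is arbitrary, $I_n=o_{\mathbb P}(1)$.

In particular, $\int f-\int f_0=o_{\mathbb P}(1)$. Since $\int f_0\gtrsim1$ and $\int(1+\|t\|^\alpha)f_0\lesssim1$, we may divide $f$ and $f_0$ by their integrals. This gives (4.5). ∎

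### B.3 Proof of Theorem 4.3

Taking $\alpha=2$ in (4.5) gives $\sqrt n(\theta^*-\widehat\theta)=o_{\mathbb P}(1)$ and $nW^{\mathsf T}\widehat V_BW=\Sigma^{-1}+o_{\mathbb P}(1)$. The first relation and Theorem 4.1 give the limit of $\theta^*$.

Put $Z_n=\sqrt n(W^{\mathsf T}\widehat\theta-\theta_0)=O_{\mathbb P}(1)$. At $\theta=W\theta_0$, the quadratic form defining the ellipse equals
$$Z_n^{\mathsf T}\Sigma Z_n+o_{\mathbb P}(1)=\|\Omega^{-1/2}GZ_n\|^2+o_{\mathbb P}(1),$$
which converges in distribution to $\chi^2_d$. ∎

## C Proof of Proposition 4.1

By Section B.2, it suffices to check (L) and (D). Put
$$\Gamma=\Omega/\rho,\qquad z_t=x_i+\widehat b+t/\sqrt N,\qquad\gamma_j(z)=\sqrt N\,\phi_j(z,y_i,y_j),\qquad\psi(t)=\sum_j\gamma_j(z_t).$$
Then $\theta_t=\rho^{1/2}Wz_t$ and $H\Gamma^{-1}H=G^{\mathsf T}\Omega^{-1}G$.

**Lemma C.1.** *There are constants $c,C>0$ such that, for each fixed $R$:*

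(a) $\psi(t)=-Ht+o_{\mathbb P}(1)$ *uniformly over* $\|t\|\le R\sqrt{\log n}$;

(b) *w.p.a.1,* $-t^{\mathsf T}\psi(t)\ge c\|t\|^2$ *for all $t\in\mathcal T$ with $\|t\|\ge1$;*

(c) *w.p.a.1,* $\sum_j\|\gamma_j(z)\|^2\le C$ *for all $z\in\mathcal Z$;*

(d) $\sum_j\gamma_j(z)\gamma_j(z)^{\mathsf T}=\Gamma+o_{\mathbb P}(1)$ *and* $\max_j\|\gamma_j(z)\|=o_{\mathbb P}(1)$*, uniformly over $\|z-x_i\|\le R\eta$.*

*Proof.* (a) This is Lemma A.3, since $\zeta-H\widehat b=O(\eta^2)$ and $\sqrt N\eta^2\to0$.

(b) Let $\widetilde h_j(z)=h_n(\rho y_i^{\mathsf T}y_j,\rho z^{\mathsf T}y_j)$ and $h_j(z)=h_n(P_{ij},\rho z^{\mathsf T}x_j)$. By Assumption 3 and Lemma A.2, these differ by $O(\eta)$ uniformly on $\mathcal Z$, and $\widetilde H(z)=n^{-1}\sum_j\widetilde h_j(z)y_jy_j^{\mathsf T}$ is of order $1$. Write
$$A_{ij}-\rho z^{\mathsf T}y_j=E_{ij}-\rho x_i^{\mathsf T}(y_j-x_j)-\rho(z-x_i)^{\mathsf T}y_j.$$
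Together with (A.5), this gives
$$\Psi(z)=-\widetilde H(z)(z-x_i)+N^{-1}\sum_jE_{ij}h_j(z)x_j+O(\eta).$$
The middle term is $O(1)$-Lipschitz in $z$ by (A.5). By (A.2) and a union bound, it is $O(\eta)$ on an $\eta$-net of $\mathcal Z$ with $O(n^{d/2})$ points. Thus, w.h.p.,
$$\Psi(z)=-\widetilde H(z)(z-x_i)+O(\eta)\quad\text{uniformly on }\mathcal Z.\tag{C.1}$$
Hence $\psi(t)=-\widetilde H(z_t)t+O(\sqrt{\log n})$. This proves (b) when $\|t\|$ exceeds a large multiple of $\sqrt{\log n}$, and (a) covers the remaining $t$.

(c) On $\mathcal Z$ we have $\|\gamma_j(z)\|^2\lesssim(E_{ij}^2+\rho)/N$. Sum over $j$.

(d) Let $\gamma_j^0=N^{-1/2}E_{ij}h_jx_j$. The derivative bound in the proof of Lemma A.3 gives $\sum_j\|\gamma_j(z)-\gamma_j^0\|^2\lesssim N\eta^2\sum_ja_j^2\lesssim\eta^2$. By Cauchy–Schwarz, it suffices to treat the $\gamma_j^0$. They are independent, $\sum_j\mathbb E\gamma_j^0\gamma_j^{0\mathsf T}=\Gamma$, and $\sum_j\mathbb E\|\gamma_j^0\|^4\lesssim N^{-1}$ by (A.1). Chebyshev's and Markov's inequalities give the two claims. ∎

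**M-criterion.** Here $\nabla q=-\psi$ and $q(0)=0$. Integrate along rays. Part (a) gives (L) with $\Sigma=H$, and part (b) then gives $q(t)\ge c\|t\|^2/2-C'$, which implies (D).

**GMM criterion.** Here
$$q(t)=\tfrac12\psi(t)^{\mathsf T}\Big\{\sum_j\gamma_j(y_i)\gamma_j(y_i)^{\mathsf T}\Big\}^{-1}\psi(t).$$
Parts (a) and (d) give (L) with $\Sigma=H\Gamma^{-1}H$. Part (b) gives $\|\psi(t)\|\ge c\|t\|$ for $\|t\|\ge1$, which implies (D).

**ETEL criterion.** Write $\gamma_j=\gamma_j(z_t)$. The uniform weights are feasible at $\widehat\theta$, so $q(t)=-\sum_j\log(np_j)\ge0$.

For (D), suppose $q(t)<\infty$ and $\sum_j(\lambda^{\mathsf T}\gamma_j)^2\le1/4$. The positive numbers $np_j(1+\lambda^{\mathsf T}\gamma_j)$ have average one, so their product is at most one. Since $\log(1+x)\ge x-x^2$ for $|x|\le1/2$,
$$q(t)\ge\sum_j\log(1+\lambda^{\mathsf T}\gamma_j)\ge\lambda^{\mathsf T}\psi(t)-\tfrac14.$$
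By (c), we may take $\lambda=-t/(2\sqrt C\|t\|)$. Then (b) gives $q(t)\ge c'\|t\|-1/4$ for $\|t\|\ge1$, which implies (D).

For (L), parts (a) and (d) give, uniformly on bounded sets of $(\lambda,t)$,
$$\Lambda(\lambda):=\sum_j(e^{\lambda^{\mathsf T}\gamma_j}-1)=-\lambda^{\mathsf T}Ht+\tfrac12\lambda^{\mathsf T}\Gamma\lambda+o_{\mathbb P}(1).$$
Fix a sphere of any positive radius around $\Gamma^{-1}Ht$. W.p.a.1, the convex function $\Lambda$ is larger on this sphere than at its center, for all $\|t\|\le R$. So $\Lambda$ has a minimizer $\widehat\lambda=\Gamma^{-1}Ht+o_{\mathbb P}(1)$, uniformly in such $t$.

The weights $p_j\propto e^{\widehat\lambda^{\mathsf T}\gamma_j}$ are feasible because $\nabla\Lambda(\widehat\lambda)=0$. They maximize the entropy because every feasible $p'$ satisfies $-\sum p_j'\log p_j'\le-\sum p_j'\log p_j=-\sum p_j\log p_j$. Therefore
$$q(t)=n\log\{1+\Lambda(\widehat\lambda)/n\}-\widehat\lambda^{\mathsf T}\psi(t)=\tfrac12t^{\mathsf T}H\Gamma^{-1}Ht+o_{\mathbb P}(1),$$
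which is (L). ∎

**Remark 2.** The theorems under Assumptions 1–5 remain true if Assumption 2(i) requires only that $\theta_0$ be an interior point. The proof of (C.1) uses no margin, and it shows that every root in $\mathcal Z$ is within $O(\eta)$ of $x_i$. Lemma A.3 then gives Theorem 4.1. Since $\widehat\theta\in\Theta$ w.h.p. and the normal limit is nondegenerate, $\sqrt n(r-\|\theta_0\|)\to\infty$. This is all that Section B.2 needs.
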